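# DIFFERENTIALLY PRIVATE QUANTILES AT THE COST OF ONE COUNT: A SMOOTHED RANK MECHANISM AND ALL ATTAINABLE LIMIT LAWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A quantile is the point where a count crosses a target, yet the rank exponential mechanism perturbs that count twice as much as the Laplace mechanism would. We show that locating the point costs no additional privacy. We construct a smoothed rank function from the data, the budget and a public interval, and evaluate its inverse at a noisy rank. For every log-concave noise and every sample size, the release has the same $(\varepsilon,\delta)$ guarantee as one noisy count. It uses no pilot, density estimate or bandwidth. With Laplace noise, it doubles the exponent in the standard finite-sample error bound. It also halves the privacy term in the limit law whenever the distribution function has a positive derivative at the quantile. We then determine all limit laws of regular pure-DP estimators at and below the critical budget $\varepsilon_n\asymp n^{-1/2}$: they are the convolutions of the sampling law with a log-Lipschitz density. The new mechanism attains each of them, and Laplace noise is optimal. A Gaussian limit at the optimal rate is impossible when $\delta_n=o(\varepsilon_n)$, but any diverging inflation of the noise permits one under pure privacy.

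## 1 INTRODUCTION

An agency that publishes private median incomes, as in the census study of Drechsler et al. (2022), needs an error law to accompany each estimate. For a count this is routine under differential privacy (DP). The agency picks a noise distribution, reads off its privacy guarantee, and convolves it with the sampling law. We ask whether a quantile can be released in the same way, with the noise and the guarantee of a single count and with no knowledge of the density.

The direct attempt, reporting the order statistic at a noisy rank, discloses a record. The rank exponential mechanism, QExp, instead samples a value with a weight that decays in its rank error (McSherry & Talwar, 2007; Smith, 2011). Its normalizing constant depends on the data and is charged half of the budget. Anonymous (2026) identifies the effect on inference. When $\varepsilon_n\sqrt n\to\kappa$, the scaled error of QExp converges to $G_\tau+2L/\kappa$, with $G_\tau$ Gaussian and $L$ standard Laplace. A noisy count gives $G_\tau+L/\kappa$. That paper recovers the coefficient one, and obtains a Gaussian limit under approximate DP, by taking a Newton step from a private pilot. The step needs three data blocks, a density estimate, and a remainder condition that ties the tuning to the density's modulus of continuity. This raises three questions: whether those requirements are necessary, whether the coefficient one is optimal, and which other limits are possible.

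Earlier constructions do not settle these questions. The inverse sensitivity mechanism (Asi & Duchi, 2020) and its piecewise Laplace refinement (Durfee, 2025) keep the exponent $\varepsilon/2$. Sensitivity preprocessing permits ordinary Laplace noise, but at a scale chosen beforehand (Cummings & Durfee, 2020). The median estimator of Tzamos et al. (2020) is optimal up to constants, given a density lower bound. Objective perturbation inverts a smooth score at a random point, as we do, but its standard analysis reserves privacy for the Jacobian of the inversion (Chaudhuri et al., 2011).

Our starting point is that the noise and the Jacobian can share one budget. A record far from $y$ contributes zero or one to a smoothed rank at $y$ and hardly affects its slope. A record near $y$ affects the slope, but contributes only a fraction to the rank. We give a nonlinear smoothing equation under which the two privacy losses sum to at most $\varepsilon$ on every dataset, including datasets with ties and long gaps. The equation sets its own local bandwidth, and its solution follows the empirical rank to first order.

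Inverting this function gives a mechanism, QInv, in which the noise law is a free choice. The one-step limits then follow without their auxiliary estimates, under a weaker condition than that used for QExp. A matching convolution theorem shows that, at and below the critical budget, no regular pure-DP estimator has a limit outside the family that QInv produces.

Section 2 defines the mechanism and states its privacy guarantee. Section 3 gives finite-sample bounds and limit laws, Section 4 characterizes the attainable laws, and Section 5 concludes. The appendices contain an algorithm for the smoothed rank, further attribution, and all proofs.

## 2 Quantiles and the smoothed rank

Fix $\tau\in(0,1)$ and a public interval $(A,B)$ of finite length $R=B-A$. For a dataset $D=(X_1,\dots,X_n)\in\mathbb R^n$, put $N_D(y)=\sum_i\mathbf 1\{X_i\le y\}$. Two datasets are adjacent if they differ in one record. A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P\{M(D)\in E\}\le e^\varepsilon\mathbb P\{M(D')\in E\}+\delta$ for all adjacent $D,D'$ and all events $E$. Pure DP means $\delta=0$.

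Throughout, $L$ has density $e^{-|t|}/2$ and is independent of $G_\tau\sim N\{0,\tau(1-\tau)\}$. A density $w$ is *$c$-log-Lipschitz* if $w(u)\le e^{c|u-u'|}w(u')$ for all $u,u'$. The following assumption is used only for limit theorems.

**Assumption 2.1.** *The records are i.i.d. with distribution function $F$. There is a point $q_\tau\in(A,B)$ with $F(q_\tau)=\tau$ at which $F$ has a derivative $f_\tau\in(0,\infty)$.*

Suppose that $S_D:(A,B)\to\mathbb R$ is a smooth increasing bijection and that the noise $W$ has density $w$. Then $S_D^{-1}(n\tau+W)$ has density

$$p_D(y)=w\{S_D(y)-n\tau\}\,S_D'(y).\tag{1}$$

With $W=L/\varepsilon$, this release is pure $\varepsilon$-DP provided that, for all adjacent datasets and all $y$,

$$\varepsilon|S_D(y)-S_{D'}(y)|+|\log S_D'(y)-\log S_{D'}'(y)|\le\varepsilon.\tag{2}$$

If $S_D$ follows $N_D$, the first term alone can approach $\varepsilon$. No fixed part of the budget is therefore available for the second term. The next theorem bounds the two together. Define the soft sign

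$$\psi(r)=\operatorname{sign}(r)\,(1-e^{-|r|}).$$

**Theorem 2.2** (Rank smoothing)**.** *For every bounded measurable $H:(A,B)\to\mathbb R$, there is exactly one $C^1$ bijection $g=g_H:(A,B)\to\mathbb R$ with $g'>0$ and*

$$\frac1{g'(y)}=\int_A^y\psi\{H(z)-g(z)\}\,dz,\qquad A<y<B.\tag{3}$$

*If $a\le H_2-H_1\le b$ for constants $a,b$, then for both signs,*

$$a\le (g_{H_2}-g_{H_1})\pm(\log g_{H_2}'-\log g_{H_1}')\le b.\tag{4}$$

We define the *smoothed rank* by $S_D=g_{\varepsilon N_D}/\varepsilon$. Taking $a=-\varepsilon$ and $b=\varepsilon$ in (4) gives (2).

The proof rewrites (3) in terms of

$$\Gamma(u,h)=e^u\{1+\psi(h-u)\}=\begin{cases}e^h,&u\ge h,\\ 2e^u-e^{2u-h},&u\le h.\end{cases}$$

A solution satisfies

$$U(y):=\frac{e^{g(y)}}{g'(y)}=\int_A^y\Gamma(g,H)\,dz,\qquad V(y):=\frac{e^{-g(y)}}{g'(y)}=\int_y^B\Gamma(-g,-H)\,dz.\tag{5}$$

Since $\Gamma$ is nondecreasing in both arguments, a comparison argument shows that $g+\log g'$ and $g-\log g'$ are nondecreasing in $H$. Both also shift by $c$ when $H$ does, which gives (4). For an odd increasing $\psi$, monotonicity of $\Gamma$ amounts to $\psi'\le1-|\psi|$. Our choice satisfies this with equality.

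---
**Algorithm 1** QInv: inversion of the smoothed rank

**Require:** Data $D$, level $\tau$, public interval $(A,B)$, budget $\varepsilon>0$, noise density $w$.

1. Let $S_D=g_{\varepsilon N_D}/\varepsilon$.
2. Draw $W\sim w$ independently of the data.
3. Return $\widetilde q=S_D^{-1}(n\tau+W)$.

---

The function $S_D$ depends on neither $\tau$ nor $w$. It has a closed form between consecutive records and is determined by one scalar, which Appendix A finds by bisection.

**Theorem 2.3** (A quantile at the cost of one count)**.** *The following hold for every $n$ and every $\varepsilon>0$.*

*(a) If $w$ is $\varepsilon$-log-Lipschitz, then QInv is pure $\varepsilon$-DP.*

*(b) If $w$ is log-concave and adding $W$ to a count is $(\varepsilon,\delta)$-DP, then QInv is $(\varepsilon,\delta)$-DP with the same $\varepsilon$ and $\delta$.*

The privacy hypothesis in (b) means that $\int\{w(u)-e^\varepsilon w(u\pm1)\}_+\,du\le\delta$ for both signs. It covers truncated Laplace noise. It also covers Gaussian noise with the exact sensitivity-one calibration of Balle & Wang (2018).

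## 3 From rank noise to the inferential law

The smoothed rank of the release is exactly $n\tau+W$, so accuracy depends on how closely $S_D$ follows $N_D$. By (5), $(e^g)'=1/V$ and $(e^{-g})'=-1/U$. Since $\Gamma(u,h)\le e^h$, integration gives

$$e^{g(y)}\ge\int_A^y\frac{dz}{\int_z^Be^{-H}},\qquad e^{-g(y)}\ge\int_y^B\frac{dz}{\int_A^ze^{H}}.\tag{6}$$

These inequalities bound $g$ from below and from above. For an increasing affine $H$ and an interval growing to the whole line, both bounds converge to $H$. They also give a guarantee for arbitrary data.

**Proposition 3.1.** *Let $W=L/\varepsilon$. Fix a dataset, $t\ge0$ and $A\le a\le b\le B$ such that $N_D\le n\tau-t$ on $(A,a)$ and $N_D\ge n\tau+t$ on $(b,B)$. Then, for every $\rho>0$,*

$$\mathbb P\{\widetilde q\notin[a-\rho,b+\rho]\mid D\}\le\frac{R}{2\rho}\,e^{-\varepsilon t}.\tag{7}$$

*The exponent is optimal. If $n\tau$ and $t\le n\min(\tau,1-\tau)$ are integers and $\rho<R/2$, then every pure $\varepsilon$-DP mechanism has failure probability at least $e^{-\varepsilon t}/2$ on some such dataset.*

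The standard bound for the widened exponential mechanism is $(R/\rho)e^{-\varepsilon t/2}$, for a widening $\rho$ fixed in advance (Asi & Duchi, 2020; Drechsler et al., 2022). Inequality (7) has twice the exponent and holds for all $\rho$ at once. It also covers atoms, where unwidened rank mechanisms can be inconsistent (Lalanne et al., 2023).

The difference matters at moderate sample sizes. For a standard normal median with $n=2000$, $\varepsilon=0.5/\sqrt n$ and range $[-8,8]$, Anonymous (2026) reports that QExp selects an endpoint gap in 7.7% of samples. Consider any sample with at most 5% of its records on either side of $[-2,2]$; the population fraction is 2.3%. Taking $t=900$ and $\rho=1$ in (7) shows that QInv leaves $[-3,3]$ with probability below 0.04%.

**Theorem 3.2** (Additive expansion)**.** *Suppose Assumption 2.1 holds and $n\varepsilon_n\to\infty$.*

*(a) Let $W_n=O_{\mathbb P}(s_n)$ with $s_n=o(n)$, and put $r_n=n^{-1/2}+(n\varepsilon_n)^{-1}+s_n/n$. Then*

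$$f_\tau(\widetilde q_n-q_\tau)=\frac{n\tau-N_D(q_\tau)+W_n}{n}+o_{\mathbb P}(r_n).\tag{8}$$

*(b) Suppose also that $F$ has a density near $q_\tau$ that is continuous at $q_\tau$. If $\varepsilon_n\to0$ and $W_n=L/\varepsilon_n$, then the sample quantile $\widehat q_n=X_{(\lfloor n\tau\rfloor)}$ satisfies*

$$n\varepsilon_nf_\tau(\widetilde q_n-\widehat q_n)=L+o_{\mathbb P}(1).$$

The leading term in (8) is the error of a noisy count at the unknown quantile. The conversion factor $f_\tau$ appears without being estimated. Part (b) isolates the privacy error even when sampling error dominates. The corresponding limit for QExp is $2L$ (Anonymous, 2026, Theorem 3.1).

**Corollary 3.3.** *Suppose Assumption 2.1 holds and $n\varepsilon_n\to\infty$.*

*(a) Let $W_n=L/\varepsilon_n$. If $\varepsilon_n\sqrt n\to\kappa\in(0,\infty]$, then $\sqrt nf_\tau(\widetilde q_n-q_\tau)\rightsquigarrow G_\tau+L/\kappa$. If $\varepsilon_n\sqrt n\to0$, then $n\varepsilon_nf_\tau(\widetilde q_n-q_\tau)\rightsquigarrow L$.*

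*(b) If $W_n/s_n\rightsquigarrow N(0,1)$, $s_n=o(n)$ and $1/\varepsilon_n=O(\sqrt n+s_n)$, then*

$$\frac{f_\tau(\widetilde q_n-q_\tau)}{\sqrt{\tau(1-\tau)/n+s_n^2/n^2}}\rightsquigarrow N(0,1).\tag{9}$$

The last condition in (b) holds for the usual Gaussian scale $s_n=\sqrt{2\log(1.25/\delta_n)}/\varepsilon_n$.

A confidence interval still needs an estimate of $f_\tau$, but consistency at any rate suffices. Under the density condition of Theorem 3.2(b), the two side quantiles of Anonymous (2026, Theorem 4.1 and Corollary G.28) supply one with a vanishing fraction of the budget. In the privacy-dominated regime, the resulting $1-\alpha$ interval has first-order length $2\log(1/\alpha)/(n\varepsilon_nf_\tau)$, half that of the QExp interval.

## 4 Attainable laws and the cost of Gaussianization

We now consider all estimators, at budgets where privacy affects the first-order law:

$$n\varepsilon_n\to\infty,\qquad \varepsilon_n\sqrt n\to\kappa\in[0,\infty).\tag{10}$$

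The normalization $n\varepsilon_n$ covers both the critical and the privacy-dominated regime. As in classical efficiency theory, we exclude estimators tailored to one distribution by requiring stability under local alternatives.

Let $F_\theta$ multiply the mass of $F$ on $(-\infty,q_\tau]$ by $1-\theta/\tau$, and its mass on $(q_\tau,\infty)$ by $1+\theta/(1-\tau)$. Then $F_\theta(q_\tau)=\tau-\theta$, and differentiability gives $F_\theta^{-1}(\tau)=q_\tau+\theta/f_\tau+o(\theta)$. An estimator sequence $T_n$ is *regular with limit $\mu$* if, for every $h\in\mathbb R$ and $\theta_n=h/(n\varepsilon_n)$,

$$n\varepsilon_nf_\tau\{T_n-F_{\theta_n}^{-1}(\tau)\}\rightsquigarrow\mu\qquad\text{under }F_{\theta_n}.$$

**Theorem 4.1** (All attainable limits)**.** *Suppose Assumption 2.1 and (10) hold, and let $0\le\delta_n=o(\varepsilon_n)$. A probability law $\mu$ on $\mathbb R$ is the limit of a regular $(\varepsilon_n,\delta_n)$-DP estimator sequence if and only if it is the law of*

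$$\kappa G_\tau+\xi,$$

*where $\xi$ is independent of $G_\tau$ and has a $1$-log-Lipschitz density. QInv with $W_n=\xi/\varepsilon_n$ attains this law under pure DP, for every $F$ satisfying Assumption 2.1.*

Necessity applies even to estimators that know $F$ and need only learn $\theta$. The count $N_D(q_\tau)$ is sufficient for $\theta$, and privacy limits how fast the output law can change with that count. Regularity forces the limiting change to be a translation, so the privacy constraint becomes a constraint on an additive noise. QInv meets this bound with no knowledge of $F$.

**Corollary 4.2.** *Suppose Assumption 2.1 and (10) hold.*

*(a) Every limit in Theorem 4.1 satisfies $\mu([-c,c])\le\mathbb P(|\kappa G_\tau+L|\le c)$ for all $c>0$.*

*(b) If $\delta_n=o(\varepsilon_n)$, no regular $(\varepsilon_n,\delta_n)$-DP sequence has a Gaussian limit. If $\liminf\delta_n/\varepsilon_n>0$, QInv provides one.*

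*(c) For any $\lambda_n\to\infty$ with $\lambda_n=o(n\varepsilon_n)$, a pure $\varepsilon_n$-DP version of QInv satisfies (9) with $s_n=\lambda_n/\varepsilon_n$.*

Thus Laplace noise is optimal for every loss that increases with absolute error. When $\delta_n=o(\varepsilon_n)$, a regular Gaussian limit is unavailable at the optimal rate. Any diverging inflation is enough, however, and approximate privacy is not needed for it. Table 1 summarizes the comparison.

| | QExp | One-step estimators | QInv |
|---|---|---|---|
| Auxiliary estimates for the center | None | Pilot and density | None |
| Condition used on $F$ | Density continuous at $q_\tau$ | Also a remainder condition | Derivative at $q_\tau$ |
| Critical pure-DP law, root-$n$ scale | $G_\tau+2L/\kappa$ | $G_\tau+L/\kappa$ | $G_\tau+L/\kappa$, or any attainable law |
| Gaussian pivot under (10) | No | Approximate DP | Pure or approximate DP |
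| Tail exponent on arbitrary data | $\varepsilon/2$, after widening | Not given | $\varepsilon$ |

Table 1: QInv and the mechanisms as analyzed by Anonymous (2026). All use a public output interval and require $f_\tau>0$.

## 5 Concluding remarks

A quantile can be released with the noise and privacy guarantee of one count. The smoothed rank absorbs the Jacobian into the budget already spent on the noise. This removes QExp's factor two without preliminary estimation and realizes every regular limit that pure privacy permits under (10).

The results have three limitations. First, they concern $(\varepsilon,\delta)$ accounting. Under zero-concentrated DP, QExp already has the improved parameter $\varepsilon^2/8$ (Cesar & Rogers, 2021), so the factor two is not a comparable loss there. Second, we do not claim that QInv is more accurate on every dataset. Third, the algorithm is analyzed in exact real arithmetic, and we report no simulations.

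Theorem 2.2 does not use monotonicity of $H$. The pure-DP guarantee therefore extends to any bounded scalar estimating function with known sup-norm sensitivity. The comparison argument is one-dimensional, and whether a determinant can be absorbed in the same way for vector parameters remains open.

## A Computing the release

Define

$$\Psi(r)=\operatorname{sign}(r)\{\exp(-e^{-|r|})-e^{-1}\},\qquad c_0=1-e^{-1}.$$

This is an increasing bijection from $\mathbb R$ to $(-c_0,c_0)$, with $\Psi'(r)=\exp(-|r|-e^{-|r|})$ and $\Psi''=-\psi\Psi'$. On an interval where $H$ equals a constant $h$ and $g'>0$, differentiation gives

$$(1/g')'=\psi(h-g)\quad\Longleftrightarrow\quad\Psi(g-h)\text{ is affine}.\tag{11}$$

Let $H=\varepsilon N_D$ take the values $h_0,h_1,\dots$ on the successive nonempty gaps into which the records divide $(A,B)$. For a trial value $v>0$, construct $g_v$ in one pass.

1. On the first gap, set $\Psi\{g_v(y)-h_0\}=-c_0+e^{-h_0}(y-A)/v$.
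2. On gap $j$, continue with $\Psi(g_v-h_j)$ affine, keeping $g_v$ and $g_v'$ continuous.
3. If the affine function reaches $c_0$, stop and say that the trial *diverges* at that point.

A pass costs $O(n)$ evaluations of elementary functions.

**Proposition A.1.** *There is $v^*\in(0,R]$ with $g_{v^*}=\varepsilon S_D$. A trial diverges at or before $B$ if and only if $v\le v^*$. For $0<\eta<1/2$, bisection with $O\{n\varepsilon+\log(1/\eta)\}$ passes yields an interval of length $2\eta R$ that contains $\widetilde q$.*

To publish the result on a public grid, draw $W$ once and decrease $\eta$ until this interval lies in one grid cell. This terminates almost surely, since $\widetilde q$ has a density. The cell is a function of the ideal release, so stopping the bisection causes no privacy loss in the published value.

## B Further related work

The change of variables (1) is the basis of objective perturbation (Chaudhuri et al., 2011). Recent analyses also separate its privacy loss into a noise term and a Jacobian term (Watkins & Arora, 2026). Chen & Chua (2023) use convolution smoothing of the quantile loss under approximate DP, and Pandey et al. (2026) obtain quantile intervals through smooth sensitivity. To our knowledge, equation (3) and the joint bound (4) are new.

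The step from order preservation and translation equivariance to a sup-norm bound is due to Crandall & Tartar (1980). Existence uses the classical method of sub- and supersolutions. The necessity proof for Theorem 4.1 follows the equivariance route to Hájek's (1970) convolution theorem; see van der Vaart (1998, Chapter 8). Optimality of Laplace noise under a Lipschitz privacy constraint appears in Koufogiannis et al. (2015). Huber noise, used for Corollary 4.2(c), was proposed for privacy by Gowtham et al. (2022). The aim of choosing the shape of a private quantile's limit law comes from Anonymous (2026).

## C Proofs

We write $q=q_\tau$ and $f=f_\tau$. The formula for $\Gamma$ shows that it is continuous, nondecreasing in $u$, and strictly increasing in $h$. It also gives

$$\Gamma(u+c,h+c)=e^c\,\Gamma(u,h),\qquad e^{\min(u,h)}\le\Gamma(u,h)\le e^h.$$

### C.1 The smoothing equation

Call $g$ a *smoothing* of $H$ if it is a $C^1$ bijection onto $\mathbb R$ with $g'>0$ that satisfies (3). For any measurable real-valued $g$, define

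$$(\mathcal T_Hg)(y)=\frac12\log\frac{\int_A^y\Gamma(g,H)\,dz}{\int_y^B\Gamma(-g,-H)\,dz}.$$

Both integrands are positive and bounded. The operator is nondecreasing in $g$ and in $H$.

**Lemma C.1.** *A function $g$ is a smoothing of $H$ if and only if $\mathcal T_Hg=g$. In that case (5) holds.*

*Proof.* Let $g$ be a smoothing and put $\zeta=1/g'$. By (3), $\zeta$ is Lipschitz and $\zeta(A+)=0$. The limit $\zeta(B-)$ exists and must be zero, since otherwise $g$ would be bounded above. Put $U=e^g\zeta$ and $V=e^{-g}\zeta$. Almost everywhere,

$$U'=e^g\{1+\psi(H-g)\}=\Gamma(g,H),\qquad V'=-e^{-g}\{1-\psi(H-g)\}=-\Gamma(-g,-H).$$

Since $U(A+)=V(B-)=0$, equation (5) follows. Hence $g=\tfrac12\log(U/V)=\mathcal T_Hg$.

Conversely, suppose $\mathcal T_Hg=g$. Let $U,V$ be the two integrals and put $\zeta=\sqrt{UV}$. Then $U=e^g\zeta$ and $V=e^{-g}\zeta$, and all these functions are locally Lipschitz. Almost everywhere,

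$$\frac{U'}U=\frac{1+\psi(H-g)}\zeta,\qquad\frac{V'}V=-\frac{1-\psi(H-g)}\zeta.$$

Subtracting gives $g'=1/\zeta$, so $g$ is $C^1$ with positive derivative. Adding gives $\zeta'=\psi(H-g)$. At $A$, we have $U\to0$ while $V$ has a finite positive limit, so $\zeta\to0$ and $g\to-\infty$. Likewise $g\to\infty$ at $B$. □

**Lemma C.2.** *If $g_1,g_2$ are smoothings of $H_1\le H_2$, then $g_1\le g_2$ and $g_1\pm\log g_1'\le g_2\pm\log g_2'$.*

*Proof.* Let $U_i,V_i$ be as in (5), extended continuously to $[A,B]$. Integrating $(e^{g_i})'=1/V_i$ and $(e^{-g_i})'=-1/U_i$ gives

$$\frac{e^{g_i(y)}}{y-A}\to\frac1{V_i(A)}\quad(y\downarrow A),\qquad\frac{e^{-g_i(y)}}{B-y}\to\frac1{U_i(B)}\quad(y\uparrow B).$$

Thus $g_1-g_2$ extends continuously to $[A,B]$. Its endpoint values are $\log\{V_2(A)/V_1(A)\}$ and $\log\{U_1(B)/U_2(B)\}$. In the interior it equals $\tfrac12\log(U_1/U_2)+\tfrac12\log(V_2/V_1)$.

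Suppose that its maximum $c$ is positive. Then

$$\Gamma(g_1,H_1)\le\Gamma(g_2+c,H_2)<\Gamma(g_2+c,H_2+c)=e^c\,\Gamma(g_2,H_2).$$

In the same way, $\Gamma(-g_2,-H_2)<e^c\,\Gamma(-g_1,-H_1)$. Integration gives $U_1<e^cU_2$ on $(A,B]$ and $V_2<e^cV_1$ on $[A,B)$. Hence $g_1-g_2<c$ on all of $[A,B]$, which is a contradiction.

Therefore $g_1\le g_2$. Equation (5) now gives $U_1\le U_2$ and $V_1\ge V_2$. These are the remaining claims, because $\log U=g-\log g'$ and $-\log V=g+\log g'$. □

*Proof of Theorem 2.2.* By (11), the function $g_0(y)=\Psi^{-1}\{c_0(2y-A-B)/R\}$ is a smoothing of the zero function; here $1/g_0'(A+)=0$ because $\Psi'(-\infty)=0$. Equation (3) is unchanged when the same constant is added to $H$ and $g$. So if $|H|\le C$, monotonicity in $H$ gives

$$\mathcal T_H(g_0+C)\le g_0+C,\qquad\mathcal T_H(g_0-C)\ge g_0-C.$$

The iterates of $\mathcal T_H$ started at $g_0+C$ therefore decrease and remain above $g_0-C$. By bounded convergence, their pointwise limit is a fixed point. Lemma C.1 gives existence, and Lemma C.2 gives uniqueness. Applying Lemma C.2 to $H_1+a\le H_2$ and to $H_2\le H_1+b$ gives (4). □

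The iteration also shows that $S_D(y)$ is jointly measurable in $(D,y)$.

### C.2 Privacy and finite-sample accuracy

*Proof of Theorem 2.3.* Replacing one record moves all counts in the same direction. Thus there is a sign $\iota\in\{-1,1\}$ with $0\le\iota(N_{D'}-N_D)\le1$ everywhere. Fix $y$, and put

$$u=S_D(y)-n\tau,\qquad v=\iota\{S_{D'}(y)-S_D(y)\}.$$

Averaging the two inequalities in (4) gives $0\le v\le1$. By (2), $e^\varepsilon S_{D'}'(y)\ge e^{\varepsilon v}S_D'(y)$. The densities (1) therefore satisfy

$$p_D(y)-e^\varepsilon p_{D'}(y)\le S_D'(y)\{w(u)-e^{\varepsilon v}w(u+\iota v)\}.$$

In case (a), the right side is nonpositive.

In case (b), the map $v\mapsto e^{\varepsilon v}w(u+\iota v)$ is log-concave. On $[0,1]$ it is at least the smaller of its endpoint values, $w(u)$ and $e^\varepsilon w(u+\iota)$. Changing variables from $y$ to $u$ gives

$$\int_A^B(p_D-e^\varepsilon p_{D'})_+\,dy\le\int_{\mathbb R}\{w(u)-e^\varepsilon w(u+\iota)\}_+\,du\le\delta.\qquad\square$$

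*Proof of Proposition 3.1.* Take $H=\varepsilon(N_D-n\tau)$, so that $\widetilde q=g_H^{-1}(L)$. Suppose $b+\rho<B$; otherwise the upper tail has probability zero. For $z>b$ we have $\int_z^Be^{-H}\le(B-b)e^{-\varepsilon t}$. Restricting the outer integral in (6) to $(b,b+\rho)$ gives

$$e^{g_H(b+\rho)}\ge\frac{\rho\,e^{\varepsilon t}}{B-b}.$$

Since $\mathbb P(L>x)\le e^{-x}/2$ for every real $x$, the upper tail is at most $(B-b)e^{-\varepsilon t}/(2\rho)$. By symmetry the lower tail is at most $(a-A)e^{-\varepsilon t}/(2\rho)$. Adding the two proves (7).

For the lower bound, let $D_j$ have $n\tau+j$ records at $A$ and the rest at $B$. We may take $a=b=A$ for $D_t$ and $a=b=B$ for $D_{-t}$. Under $D_0$, one of the two closed half-lines ending at $(A+B)/2$ has output probability at least $1/2$. That half-line is a failure event for $D_t$ or for $D_{-t}$. Both datasets are $t$ replacements from $D_0$, so group privacy proves the claim. □

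### C.3 The additive expansion

Fix a center $z\in(A,B)$, a length scale $d>0$ and a rank scale $m\ge1/\varepsilon$. On $J=\{t:z+dt\in(A,B)\}$, define

$$\bar N(t)=\frac{N_D(z+dt)-N_D(z)}m,\qquad\bar S(t)=\frac{S_D(z+dt)-N_D(z)}m.$$

**Lemma C.3.** *Let $0<c\le1$, $0<T<cM$ and $[-M,M]\subset J$. Suppose that $|\bar N(t)-t|\le\eta$ for $|t|\le M$, and that $|\bar N(t)|\ge c|t|$ for all $t\in J$ with $|t|\ge M$. Then*

$$\sup_{|t|\le T}|\bar S(t)-t|\le\eta+\log\frac{1+c^{-1}e^{T-cM}}{1-e^{T-M}}.$$

*Proof.* Put $\beta=\varepsilon m\ge1$. For $-M\le s\le T$, splitting the integral at $M$ gives

$$\int_{J\cap(s,\infty)}e^{-\beta\bar N(u)}\,du\le\frac{e^{\beta(\eta-s)}}\beta+\frac{e^{-\beta cM}}{\beta c}\le\frac{e^{\beta(\eta-s)}}\beta\,(1+c^{-1}e^{T-cM}).$$

The first inequality in (6) keeps its form under the rescaling, because the two factors of $d$ cancel. For $|t|\le T$ it yields

$$e^{\beta\bar S(t)}\ge\frac{\int_{-M}^t\beta e^{\beta(s-\eta)}\,ds}{1+c^{-1}e^{T-cM}}\ge e^{\beta(t-\eta)}\,\frac{1-e^{T-M}}{1+c^{-1}e^{T-cM}}.$$

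Taking logarithms and using $\beta\ge1$ gives the lower bound on $\bar S(t)$. The second inequality in (6) gives the upper bound in the same way. □

*Proof of Theorem 3.2(a).* For use in Section 4, we prove (8) under $F_{\theta_n}$ for any $\theta_n=O(r_n)$, with $q$ and $f$ still those of $F$. The stated case is $\theta_n=0$.

Take $z=q$, $d=r_n/f$ and $m=nr_n$. Then $m\ge1/\varepsilon_n$, $m\to\infty$ and $d\to0$. For each $t$, the variable $m|\bar N(t)|$ is binomial, so

$$\operatorname{Var}\bar N(t)\le|\mathbb E\bar N(t)|/m.\tag{12}$$

Uniformly in $y$, we have $F_{\theta_n}(y)-F_{\theta_n}(q)=\{1+o(1)\}\{F(y)-\tau\}$. Differentiability gives $\mathbb E\bar N(t)\to t$ for fixed $t$. By (12) and monotonicity, $\bar N$ converges in probability to the identity, uniformly on compact sets.

The ratio $\{F(y)-\tau\}/(y-q)$ is bounded away from zero on $[A,B]\setminus\{q\}$. This follows from $f>0$ near $q$, and from monotonicity and the bounded range elsewhere. Hence, for some $c\in(0,1]$ and all large $n$, we have $|\mathbb E\bar N(t)|\ge4c|t|$ on $J$. Chebyshev's inequality and (12) give

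$$\mathbb P\{|\bar N(t)|<2c|t|\}\le\frac1{cm|t|}.$$

Sum this over the points $t=\pm2^j\in J$ with $j\ge0$, and use monotonicity between them. With probability at least $1-4/(cm)$, we obtain $|\bar N(t)|\ge c|t|$ for all $t\in J$ with $|t|\ge1$.

Thus the hypotheses of Lemma C.3 hold with probability tending to one, for each fixed $\eta>0$ and large $M$. Letting $\eta\downarrow0$ and $M\uparrow\infty$ shows that $\bar S$ also converges in probability to the identity, uniformly on compact sets. The release satisfies

$$\bar S\{f(\widetilde q_n-q)/r_n\}=\frac{n\tau-N_D(q)+W_n}{nr_n}=O_{\mathbb P}(1).$$

Since $\bar S$ is increasing, the argument on the left is tight. It therefore differs from the right side by $o_{\mathbb P}(1)$, which is (8). □

*Proof of Theorem 3.2(b).* Put $k=\lfloor n\tau\rfloor$, and take $z=\widehat q_n$, $d=1/(n\varepsilon_nf)$ and $m=1/\varepsilon_n\to\infty$. Since $\widehat q_n\to q$ in probability, it suffices to argue conditionally on $\widehat q_n=z_n$ for an arbitrary deterministic sequence $z_n\to q$.

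There are almost surely no ties near $q$, so $N_D(z_n)=k$. The conditional law of $|N_D(y)-k|$ is

$$\mathrm{Bin}\Big(n-k,\ \frac{F(y)-F(z_n)}{1-F(z_n)}\Big)\quad(y>z_n),\qquad1+\mathrm{Bin}\Big(k-1,\ \frac{F(z_n)-F(y)}{F(z_n)}\Big)\quad(y<z_n).$$

The additional record only increases $|\bar N|$ by $1/m$, and (12) still holds. Continuity of the density at $q$ gives $\mathbb E\bar N(t)\to t$. The density is bounded below near $q$, so $|\mathbb E\bar N(t)|\ge4c|t|$ on $J$ for a fixed $c>0$. The preceding proof again shows that $\bar S$ converges to the identity. Finally,

$$\bar S\{n\varepsilon_nf(\widetilde q_n-\widehat q_n)\}=\varepsilon_n(n\tau-k)+L=L+o(1).\qquad\square$$

*Proof of Corollary 3.3.* The variable $\{n\tau-N_D(q)\}/\sqrt n$ converges to $G_\tau$ and is independent of $W_n$. Part (a) follows from (8) with $s_n=1/\varepsilon_n$.

In part (b), the denominator in (9) has the same order as $r_n$. The pivot is therefore $a_nZ_{1,n}+b_nZ_{2,n}+o_{\mathbb P}(1)$, where $a_n^2+b_n^2=1$ and $Z_{1,n},Z_{2,n}$ are independent and asymptotically standard normal. Along every subsequence on which $(a_n,b_n)$ converges, the limit is $N(0,1)$. □

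### C.4 The attainable laws

*Proof of Theorem 4.1.* Put $K=N_D(q)$ and $Z_n=\varepsilon_n(n\tau-K)$. Under $F_\theta$, we have $K\sim\mathrm{Bin}(n,\tau-\theta)$. With $\theta_n=h/(n\varepsilon_n)$, it follows that

$$Z_n\rightsquigarrow h+\kappa G_\tau,\qquad n\varepsilon_nf\{F_{\theta_n}^{-1}(\tau)-q\}\to h.\tag{13}$$

*Step 1: sufficiency.* The noise $\xi/\varepsilon_n$ has an $\varepsilon_n$-log-Lipschitz density, so Theorem 2.3(a) gives pure privacy. Under (10), $r_n\asymp(n\varepsilon_n)^{-1}$. Expansion (8), proved above under $F_{\theta_n}$, reads $n\varepsilon_nf(\widetilde q_n-q)=Z_n+\xi+o_{\mathbb P}(1)$. Together with (13), this proves regularity with the stated limit.

*Step 2: conditioning on the count.* Let $T_n$ be any regular private sequence with limit $\mu$, and put $Y_n=n\varepsilon_nf(T_n-q)$. Given $K=j$, a uniformly random set of $j$ records is drawn from $F$ conditioned on $(-\infty,q]$. The others are drawn from $F$ conditioned on $(q,\infty)$. This law does not depend on $\theta$, and the laws for $j$ and $j+1$ can be coupled to differ in one record.

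Let $\Pi_n(x,\cdot)$ be the law of $Y_n$ given $K=j_n(x)$, where $j_n(x)\in\{0,\dots,n\}$ is nearest to $n\tau-x/\varepsilon_n$. Then $j_n(Z_n)=K$ and $|j_n(x)-j_n(x')|\le|x-x'|/\varepsilon_n+1$. Group privacy gives

$$\begin{aligned}\Pi_n(x,E)&\le e^{|x-x'|+\varepsilon_n}\{\Pi_n(x',E)+(|x-x'|/\varepsilon_n+1)\delta_n\}\\&=e^{|x-x'|}\,\Pi_n(x',E)+o(1).\end{aligned}\tag{14}$$

The remainder is uniform over events $E$ and over $x,x'$ in compact sets, because $\varepsilon_n\to0$ and $\delta_n=o(\varepsilon_n)$.

*Step 3: a limiting kernel.* View these laws on the compact line $[-\infty,\infty]$. Choose a subsequence along which they converge weakly at every rational $x$. By (14), the total variation distance between $\Pi_n(x,\cdot)$ and $\Pi_n(x',\cdot)$ is at most $e^{|x-x'|}-1+o(1)$. Convergence therefore extends to every $x$, with limits satisfying

$$\Pi(x,\cdot)\le e^{|x-x'|}\,\Pi(x',\cdot).\tag{15}$$

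For continuous $\phi$ on $[-\infty,\infty]$, write $\Pi(x,\phi)$ for its integral. The same bound shows that $\Pi_n(x,\phi)\to\Pi(x,\phi)$ locally uniformly, and that the limit is bounded and continuous in $x$. Now $\mathbb E\phi(Y_n)=\mathbb E\,\Pi_n(Z_n,\phi)$. Regularity and (13) give

$$\mathbb E\,\Pi(h+\kappa G_\tau,\phi)=\int\phi(y+h)\,\mu(dy)\qquad\text{for all }h.\tag{16}$$

*Step 4: equivariance.* Fix $a\in\mathbb R$. The right side of (16) is unchanged when $(h,\phi)$ is replaced by $(h+a,\phi(\cdot-a))$. Hence the bounded continuous function

$$x\mapsto\Pi\{x+a,\phi(\cdot-a)\}-\Pi(x,\phi)$$

has mean zero under the law of $h+\kappa G_\tau$ for every $h$. It therefore vanishes. This is immediate for $\kappa=0$, and follows from completeness of the normal location family for $\kappa>0$.

Consequently $\Pi(a,\cdot)$ is the translate by $a$ of $\nu=\Pi(0,\cdot)$. Equation (16) at $h=0$ says that $\mu$ is the law of $\kappa G_\tau+\xi$, with $\xi\sim\nu$ independent of $G_\tau$. In particular, $\nu$ has no mass at infinity.

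*Step 5: the density.* For $\eta>0$, the function $w_\eta(y)=\nu((y,y+\eta])/\eta$ is a probability density. It is $1$-log-Lipschitz by (15). Integrating $w_\eta(y')\ge e^{-|y'-y|}w_\eta(y)$ over $y'$ gives $w_\eta\le1/2$, so these densities are uniformly Lipschitz. By the Arzelà–Ascoli theorem, they converge locally uniformly along some sequence $\eta\downarrow0$. Their laws converge weakly to $\nu$, so the limit is a $1$-log-Lipschitz density of $\nu$. □

*Proof of Corollary 4.2.* If $\xi$ has a $1$-log-Lipschitz density, translation gives $\mathbb P(\xi>c)\ge e^{-c}\,\mathbb P(\xi>0)$ and $\mathbb P(\xi<-c)\ge e^{-c}\,\mathbb P(\xi<0)$. Hence

$$\mathbb P(|\xi|>c)\ge e^{-c}=\mathbb P(|L|>c).\tag{17}$$

The function $x\mapsto\mathbb P(|\kappa G_\tau+x|\le c)$ is even and nonincreasing in $|x|$. This proves (a).

Convolution preserves the log-Lipschitz property, so $\mu$ itself satisfies the tail bound (17). No Gaussian law does. For the second half of (b), suppose $\delta_n\ge\gamma\varepsilon_n$ for some $\gamma>0$ and all large $n$. Take $W_n\sim N(0,s_n^2)$ with $s_n=1/(\gamma\varepsilon_n)$. The total variation distance between $W_n$ and $W_n+1$ is at most $1/(s_n\sqrt{2\pi})\le\delta_n$, so Theorem 2.3(b) gives privacy. The expansion in Step 1 gives regularity with limit $N\{0,\kappa^2\tau(1-\tau)+\gamma^{-2}\}$.

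For (c), let $\chi_n$ have the Huber density proportional to

$$\exp\Big\{-\int_0^{|x|}\min(u,\lambda_n)\,du\Big\}.$$

This density is $\lambda_n$-log-Lipschitz, so $W_n=\lambda_n\chi_n/\varepsilon_n$ has an $\varepsilon_n$-log-Lipschitz density. Dominated convergence gives $\chi_n\rightsquigarrow N(0,1)$. Theorem 2.3(a) and Corollary 3.3(b) complete the proof. □

### C.5 Correctness of the computation

*Proof of Proposition A.1.* By (11), each trial satisfies (3) up to its divergence point. Put $V_v=e^{-g_v}/g_v'$. Since $\Psi'(r)\sim e^r$ as $r\to-\infty$, the initialization gives $V_v(A+)=v$. As in Lemma C.1,

$$e^{g_v(y)}=\int_A^y\frac{dz}{V_v(z)},\qquad V_v(y)=v-\int_A^y\Gamma(-g_v,-H)\,dz.\tag{18}$$

By (11) again, the true solution $g$ is the trial with $v^*=V(A)$. Since $H\ge0$, equation (5) gives $0<v^*\le R$.

Let $v<v'$. Then $g_v-g_{v'}\to\log(v'/v)>0$ at $A$. As long as this difference remains positive, (3) gives $g_v'\ge g_{v'}'$. The difference is therefore positive and nondecreasing on the common domain. A trial with $v\le v^*$ must then diverge by $B$. A trial with $v>v^*$ cannot diverge before $B$. It cannot diverge at $B$ either, since it would then be a second smoothing. This proves the bisection criterion.

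Now let $v\ge v^*$. The inequalities $g_v\le g$ and $g_v'\le g'$ give $V_v\ge V$, and (18) gives $V_v-V\le v-v^*$. Since $H\le n\varepsilon$, we have $U\le Re^{n\varepsilon}$ and hence $e^{-g(y)}\ge e^{-n\varepsilon}(B-y)/R$. The lower bound on $\Gamma$ then yields

$$V(y)\ge e^{-n\varepsilon}(B-y)^2/(2R).$$

After $\lceil\log_2(2e^{n\varepsilon}/\eta^3)\rceil$ bisections of $(0,R]$, the upper endpoint $v$ satisfies $0\le v-v^*\le Re^{-n\varepsilon}\eta^3/2$. On $(A,B-\eta R]$ we obtain $V\le V_v\le(1+\eta)V$. By (18), $g-\eta\le g_v\le g$ there.

Put $u=\varepsilon(n\tau+W)$ and $y_v=g_v^{-1}(u)$, with $y_v=B$ if $g_v$ never reaches $u$. Then $y_v\ge\widetilde q$. Equation (3) gives $g'\ge1/R$. If $\widetilde q\le B-2\eta R$, it follows that

$$g_v(\widetilde q+\eta R)\ge g(\widetilde q+\eta R)-\eta\ge u,$$

so $y_v\le\widetilde q+\eta R$. Otherwise $y_v\le B<\widetilde q+2\eta R$. In both cases $\widetilde q\in[y_v-2\eta R,\,y_v]$. □
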